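# Minimax Limits on Detecting an Edge of a Directed Information Graph Without a Mixing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to detect an edge of a directed information graph when the mixing time is unrestricted. The network has $m$ nodes and $q$-ary symbols. It is stationary and Markov of order $k$ with positive transitions, and it stays Markov of order $k$ when the tail of the edge is deleted. Suppose that the edge, if present, carries a directed information rate of at least $I$ $q$-ary units. Given one trajectory of length $q^{(m-\kappa)k}$ and a false alarm level $\alpha$, we prove that the minimax detection probability tends to $\alpha+(1-\alpha)(I-\kappa)/(1-\kappa)$ as $k\to\infty$ if $0\le\kappa<\min\{I,1/3\}$, and to $\alpha$ if $\kappa\ge I$. Hence, for $I\le 1/3$, detection first becomes possible at $q^{(m-I+o(1))k}$ samples: the weight of the edge enters the exponent. We also bound the sample size for recovering the whole graph when deleting any one node preserves the Markov order.

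## I. Introduction

One process influences another, in the sense of Granger [1], if it helps to predict it. Directed information [2] measures this effect without a linear model, and a directed information graph [3] has an edge wherever the measure, conditioned on the rest of the network, is positive.

For Markov processes, edges are usually detected with the plug-in estimator. Quinn *et al.* [3] bound its sample complexity, with constants that depend on how fast the chain mixes. Concentration bounds for chains with unbounded memory appear in [4]. Kontoyiannis and Skoularidou [5] find its limit laws for two nodes. Molavipour, Bassi, and Skoglund [6] extend these to networks and show that, for a fixed network and a large sample, both error probabilities can be made arbitrarily small. They assume stationarity, positive transitions, and a Markov property of subnetworks, but no bound on the mixing time. They leave the sample complexity open.

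Results on related problems do not settle it. Without a mixing bound, the entropy rate cannot be estimated uniformly [7], although the bias of the plug-in estimate vanishes once the sample size far exceeds the number of parameters [8]. Learning a chain under a mixing-free loss takes about as many samples as there are parameters [9]. With independent samples, conditional independence can be tested with fewer [10], but the exponent of the table size is the same for every small fixed separation.

In this paper, we show that the exponent does depend on the separation in the model of [6]. Under its assumptions for the edges leaving one node, and for a weight $I\le1/3$, the critical sample size is the number of parameters divided by $q^{Ik+o(k)}$. For these weights we also find the limiting trade-off between the two error probabilities at every exponential sample size. To our knowledge, neither bound was known.

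The lower bound combines one-time pads, closed sequences [11], and a variant of random binning [12]. Markers and coprime periods are also used by Yao [13], in an impossibility result for ergodic processes. Our test uses collisions, as is common in distribution testing [14]. The lemma that controls feedback was suggested by Razborov's bound for set disjointness [15].

Section II gives the model. Section III states the main theorem, treats its two halves, and turns to the entire graph. Section IV lists what remains open, and the longer proofs are in the appendices.

## II. Preliminaries

There are $m\ge2$ nodes with symbols in $\mathcal X=\mathbb Z_q$, $q\ge2$. Information quantities and $\log$ are to the base $q$. We examine the edge from $\mathbf X$ to $\mathbf Y$, and $\mathbf Z$ collects the other nodes, if any. Put $W_t=(X_t,Y_t,Z_t)$, and let $W_{i,t}$ be the symbol of node $i$ at time $t$.

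**Assumption 1.** $\mathbf W$ is stationary and Markov of order $k$.

**Assumption 2.** Every transition of $\mathbf W$ has positive probability.

**Definition 1.** A node is *removable* if the other $m-1$ nodes form a Markov process of order $k$.

**Assumption 3.** $\mathbf X$ is removable.

This is Assumption 3 of [6] imposed on all edges leaving $\mathbf X$, because a positive distribution is determined by its single-coordinate conditionals. The condition is restrictive [16]. For testing a whole graph, [6] imposes it on all pairs, so that every node is removable.

Let $\mathcal M_k$ be the class of networks satisfying Assumptions 1–3, and $\mathcal M_k^{\rm all}$ the subclass in which every node is removable. Define the *full* and *reduced contexts*
$$S_t=(W_{t-k}^{t-1},X_t,Z_t),\qquad C_t=(Y_{t-k}^{t-1},Z_{t-k}^{t}).$$
The second is a function $C(S_t)$ of the first. Let $Q(\cdot|s)$ and $\gamma(\cdot|c)$ be the laws of $Y_t$ given $S_t=s$ and given $C_t=c$. In $\mathcal M_k$, the directed information rate is [6, Sec. II]
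$$I_{xy}=I(\mathbf X\to\mathbf Y\,\|\,\mathbf Z)=I(Y_t;S_t|C_t)\in[0,1].$$
We call it the *weight* of the edge. The pairs $(S_t,Y_t)$ and $(C_t,Y_t)$ take
$$N=q^{m(k+1)}\quad\text{and}\quad M=q^{(m-1)(k+1)}$$
values, respectively.

**Definition 2.** Fix $\alpha,I\in(0,1)$ and a class $\mathcal M$. Consider the randomized tests, based on $n$ consecutive samples, that declare an edge with probability $P_F\le\alpha$ for every network in $\mathcal M$ with $I_{xy}=0$. The *minimax detection probability* $P_D^*(\mathcal M)$ is the supremum, over these tests, of the infimum of the detection probability $P_D$ over networks in $\mathcal M$ with $I_{xy}\ge I$.

Limits are taken as $k\to\infty$ with $m,q,\alpha,I$ fixed, and are uniform over the class. The notation $\tilde O$ hides powers of $k$, and $\|\cdot\|$ is the Euclidean norm.

## III. Minimax Test for Directed Information Graphs

Define
$$\Psi(\kappa)=\begin{cases}\alpha+(1-\alpha)\dfrac{I-\kappa}{1-\kappa}, & 0\le\kappa<I,\\[4pt] \alpha, & \kappa\ge I.\end{cases}$$

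**Theorem 1.** *Let $n=q^{(m-\kappa+o(1))k}$ with $0\le\kappa<m$.*

*(a) If $\kappa<1/3$ or $\kappa\ge I$, then*
$$\lim_{k\to\infty}P_D^*(\mathcal M_k)=\Psi(\kappa).$$
*This covers every $\kappa$ when $I\le1/3$. For the remaining $\kappa$, the limit superior is at most $\Psi(\kappa)$.*

*(b) For every $\kappa$, $\limsup P_D^*(\mathcal M_k^{\rm all})\le\Psi(\kappa/(m-1))$. If $\kappa<1/3$, then $\liminf P_D^*(\mathcal M_k^{\rm all})\ge\Psi(\kappa)$.*

*Moreover, for any sequence $n\ge q^{mk}$, however fast it grows, $P_D^*$ tends to $\alpha+(1-\alpha)I$ in both classes.*

The upper bounds on $P_D^*$ are proved in Section III-A, and the lower bounds in Section III-B.

**Remark 1.** The model has $r=q^{mk}(q^m-1)$ parameters. The false alarm bound in [6, Th. 1] falls below $1/2$ only for thresholds of order at least $r$, while the statistic used there is at most $n\ln q$ nats. With such a threshold, no edge is declared before $n$ is of order $r$. For $I\le1/3$, Theorem 1 shows that in $\mathcal M_k$ this can be improved by the factor $q^{Ik+o(k)}$, and by no more.

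**Remark 2.** The conclusion $P_D\to1$ in [5], [6] concerns a fixed network. By the last statement of Theorem 1, no test makes it uniform over networks of large order, even under all the assumptions of [6].

### A. Hiding a Single Edge

**Theorem 2.** *Let $\mathcal B$ be a set of $a+1$ nodes that contains $\mathbf X$ and $\mathbf Y$. Let $\mathcal M_k(\mathcal B)\subseteq\mathcal M_k$ be the networks in which every node of $\mathcal B$ is removable. For $n$ as in Theorem 1,*
$$\limsup P_D^*(\mathcal M_k(\mathcal B))\le\Psi(\kappa/a).$$
*For an arbitrary sequence $n$, the limit superior is at most $\Psi(0)$.*

*Proof:* During a fraction $\theta$ of the time, $\mathbf Y$ outputs the sum of fresh symbols from $a$ other nodes and a secret pad. These fresh symbols occupy $a\theta k$ of the $mk$ symbols of memory. Almost all the rest stores a counter that indexes the pad, so the pad lasts about $q^{(m-a\theta)k}$ steps. Part of the counter must be stored in the encrypted symbols themselves, in a way that a network without the edge can imitate. The complete proof is in Appendix A. ∎

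Taking $a=1$ and $a=m-1$ gives all the upper bounds in Theorem 1.

### B. Detecting a Single Edge

The test checks whether $\mathbf Y$ tends to repeat its output when a full context recurs. Feedback could cancel this effect, since the network might return to a context mainly after an atypical output. We therefore use only contexts in which the recent output of $\mathbf Y$ was improbable. Assumption 3 limits how often the network can steer itself back to those.

Fix $0<\kappa<h<1/3$. Put $\tau=q^{-hk}$, and let $d_0$ be the largest power of two not exceeding $1/\tau$. After relabeling and discarding $o(n)$ samples, we observe $W_{1-2k}^n$, and $n$ is a multiple of $(k+1)d_0$.

**Definition 3.** A *table* is a map $\lambda$ from the pairs $(c,y)$ to $\{0,1/k,2/k,\dots,k\}$. A time $t\in\{1,\dots,n\}$ is *marked* if
$$\sum_{v=t-k}^{t-1}\lambda(C_v,Y_v)\ge hk.$$
For marked $t$, let $t^\circ$ be the first marked time with $t^\circ\equiv t \pmod{k+1}$ and $S_{t^\circ}=S_t$. We call $t$ a *return* if $t^\circ<t$.

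Let $\mathbf e_y$ denote a unit vector of $\mathbb R^q$, and set
$$\xi_t=\mathbf e_{Y_t}-\gamma(\cdot|C_t),\qquad T_\lambda=\sum_{t\text{ return}}\langle\xi_{t^\circ},\xi_t\rangle .$$
Let $\hat T_\lambda$ be the same sum with $\gamma$ replaced by the empirical conditional law. The test declares an edge if
$$\max_\lambda\hat T_\lambda\ge k\sqrt{nM}.\tag{1}$$

**Theorem 3.** *Let $0<\kappa<h<1/3$ and $n=q^{(m-\kappa+o(1))k}$. Uniformly over $\mathcal M_k$, the test (1) has $P_F=O(1/k)$ and*
$$P_D\ge\frac{I_{xy}-h}{1-h}-o(1).$$

The next three lemmas refer to the table $\lambda$ obtained by rounding $-\log\gamma(y|c)$ down to the nearest permitted value. Put
$$\Delta(s)=Q(\cdot|s)-\gamma(\cdot|C(s)).$$
Fix $\varepsilon\in(0,1/4)$, and call $s$ *biased* if $\|\Delta(s)\|\ge\varepsilon$. Let $\mathcal E$ be the event that at least $\varepsilon n$ times are marked and have a biased context.

**Lemma 1.** $I_{xy}\le h+(1-h)P(\mathcal E)+O(\varepsilon^{1/4})+o(1)$.

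**Lemma 2.** *Outside an event of probability $o(1)$, $\mathcal E$ implies that at least $n^2/(k^9N)$ returns have a biased context.*

**Lemma 3.** *With probability $1-o(1)$,*
$$T_\lambda\ge\frac12\sum_{t\text{ return}}\|\Delta(S_t)\|^2-\tilde O(n\tau).$$

Lemma 1 is proved in Appendix B, and the other two in Appendix C.

*Proof of Theorem 3:* Let $\bar\xi_c$ be the average of $\xi_t$ over the times with $C_t=c$. It equals the estimation error of $\gamma(\cdot|c)$. Differences of probability vectors have norm at most $\sqrt2$, so for every table,
$$|\hat T_\lambda-T_\lambda|\le3\sum_t\|\bar\xi_{C_t}\|=3\sum_c\Big\|\sum_{t:C_t=c}\xi_t\Big\|.$$
By Assumption 3, the inner sum is a martingale. Its second moment is at most the expected number of visits to $c$. By Cauchy–Schwarz, the right side has mean at most $3\sqrt{nM}$. It is therefore below $\frac k2\sqrt{nM}$ with probability $1-O(1/k)$.

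If $I_{xy}=0$, then $\Delta=0$. Whether $t$ is a return is known before $Y_t$ is revealed, so each $T_\lambda$ is a martingale with increments bounded by $2$. Azuma's inequality and a union bound give
$$P\Big(\max_\lambda T_\lambda\ge\tfrac k2\sqrt{nM}\Big)\le(k^2+1)^Me^{-k^2M/32}.$$
Hence $P_F=O(1/k)$.

In general, $h>\kappa$ makes $n\tau$ exponentially smaller than $n^2/N$. By Lemmas 2 and 3, on $\mathcal E$ and outside an event of probability $o(1)$,
$$T_\lambda\ge q^{(m-2\kappa-o(1))k}.$$
The threshold in (1) is $q^{(m-(1+\kappa)/2+o(1))k}$, which is exponentially smaller because $\kappa<1/3$. Thus $P_D\ge P(\mathcal E)-o(1)$. Apply Lemma 1 and let $\varepsilon\to0$. ∎

When (1) fails, we may still declare an edge with probability $\alpha-O(1/k)$ without exceeding the level $\alpha$. Letting $h\downarrow\kappa$ gives $\liminf P_D^*\ge\Psi(\kappa)$ for $0<\kappa<1/3$, in both classes. Larger samples are handled by discarding data and letting $\kappa\downarrow0$. For $\kappa\ge I$, random guessing attains $\alpha$. Theorem 1 follows.

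### C. Test over an Entire Graph

A few independent trajectories remove the ceiling $\alpha+(1-\alpha)I$, and the bounds on the critical length stay the same.

**Corollary 1.** *Suppose that $\lceil\ln k\rceil$ independent stationary trajectories are observed, each of length $q^{(m-\kappa+o(1))k}$ with $0<\kappa<m$.*

*(a) In $\mathcal M_k$, if $\kappa<\min\{I,1/3\}$, some test of $I_{xy}=0$ against $I_{xy}\ge I$ has $P_F\to0$ and $P_D\to1$. If $\kappa>I$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

*(b) In $\mathcal M_k^{\rm all}$, if $\kappa<\min\{I,1/3\}$, some estimated graph contains every edge of weight at least $I$ and no absent edge, with probability tending to one uniformly. No estimator achieves this if $\kappa>(m-1)I$.*

*Proof:* Choose $h\in(\kappa,\min\{I,1/3\})$, and declare an edge if (1) holds on some trajectory. By Theorem 3, $P_F=O(k^{-1}\ln k)$, and each trajectory detects the edge with probability bounded away from zero. For (b), do this for every ordered pair. The negative statements are proved at the end of Appendix A. ∎

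### D. Numerical Example

For binary symbols, $I=0.25$ bits, and $\alpha=0.05$, Theorem 1 gives the following limits.

| $\kappa$ | $0$ | $0.1$ | $0.2$ | $\ge0.25$ |
|---|---|---|---|---|
| $\lim P_D^*(\mathcal M_k)$ | $0.288$ | $0.208$ | $0.109$ | $0.050$ |

## IV. Summary and Remarks

Under Assumptions 1–3, the worst-case sample size for detecting an edge of weight $I\le1/3$ is $q^{(m-I+o(1))k}$, and the limiting minimax detection probability is $\Psi$. The hard networks mix very slowly, so the lower bound does not apply to classes with a good mixing bound. We make no claim that the maximum in (1) can be computed efficiently.

Two gaps remain. For $1/3\le\kappa<I$, we have only the upper bound on $P_D^*$. For $\mathcal M_k^{\rm all}$ and $I\le1/3$, our bounds agree when $m=2$, but for $m\ge3$ they only place the critical exponent between $m-(m-1)I$ and $m-I$.

## Appendix A: Proof of Theorem 2

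Call the nodes of $\mathcal B$ *active*. Suppose first that $\kappa>0$, and fix $\theta\in(0,1)$ with $a\theta<\kappa$. For large $k$, put
$$b=\lfloor\sqrt k\rfloor,\qquad z=\lfloor k^{1/4}\rfloor,\qquad g=\lfloor k/b\rfloor-4 .$$
A *window* consists of $k-2$ consecutive time steps. We build a null network and an alternative network together.

*Step 1: Frames.* A *frame* of type $e\in\{0,1\}$ is a word of length $b$ of the form
$$1\;e\;1\;[\text{body}]\;1\;0^z .$$
Every $z$-th symbol of the body is fixed to $1$, so $0^z$ occurs only at the end. The body is divided as follows.

- In type 0, an active node has a *tag field* in the first $z-1$ positions, then a *data field* of length $\lfloor\theta b\rfloor$, then a *clock field*. An inactive node has only a clock field.
- In type 1, the whole body of an active node is a data field. An inactive node writes ones.

Non-fixed positions in tag and data fields are *free*. A *session* is a run of frames of one type, numbered $f=0,1,\dots$, preceded by at least $k-2$ zeros. All nodes run the same sessions, with $\mathbf Y$ one step ahead of the others.

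Call $t$ a *tag time* if, at both $t-1$ and $t$, all active nodes are at free positions of the tag field. Define *data times* likewise. A frame of type 0 has $z-3$ tag times and $D=(\theta+o(1))b$ data times. A frame of type 1 has $(1-o(1))b$ data times. At each tag or data time, one active node $w$, the *writer*, outputs
$$\phi_t+\sum_{j\in\mathcal B\setminus\{w\}}W_{j,t-1},\tag{2}$$
where $\phi_t$ is an offset. All other free positions hold independent uniform symbols.

The writer at tag times is $\mathbf X$. The writer at data times is $\mathbf X$ under the null and $\mathbf Y$ under the alternative. In type 1, the offsets are zero.

*Step 2: Clocks, pads, and tags.* We use Lempel's theorem [11]: for every finite alphabet $\Sigma$ and every $1\le K\le|\Sigma|^g$, there is a sequence of period $K$ whose $K$ subwords of length $g$ are distinct.

Let $\Sigma_i$ be the set of possible contents of the clock field of node $i$. By Bertrand's postulate, we can choose distinct primes $K_i\in[2^{-m}|\Sigma_i|^g,|\Sigma_i|^g]$. In frame $f$, node $i$ writes term $f$ of a Lempel sequence of period $K_i$. Any $g$ consecutive frames then determine $f$ modulo
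$$K=\prod_iK_i=q^{(m-(a+1)\theta+o(1))k}.$$
Put
$$F=Kq^{Dg}=q^{(m-a\theta+o(1))k},$$
so that $n/F\to0$ exponentially. Draw independent uniform *pads* $\pi(f)\in\mathcal X^D$ for $f\in\mathbb Z_F$. The offsets at the data times of frame $f$ are $\pi(f\bmod F)$.

The *key* of a frame $f\ge g$ consists of $f\bmod K$ and the data fields of frames $f-g,\dots,f-1$. Through (2), a key determines the offsets used in those data fields. A residue $f'\in\mathbb Z_F$ is *compatible* with the key if it has the given class modulo $K$ and $\pi(f'-g),\dots,\pi(f'-1)$ equal those offsets.

Since $K>g$, the number of compatible residues is binomial with mean one. It exceeds $J=q^{z-3}$ with probability at most $1/J!$. There are only $F$ combinations of a class and offsets, and $F/J!\to0$. We may therefore condition the pads on the event, of probability $1-o(1)$, that no key has more than $J$ compatible residues.

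For each key, independently draw a uniform injection from its compatible residues into $\mathcal X^{z-3}$. The *tag* of frame $f\ge g$ is the image of $f\bmod F$ under the injection for its key. Earlier frames have tag zero. The tag supplies the offsets at the tag times. The pads and injections together form the *secret*, which is a fixed parameter of the network.

Call a window of one node *legal* if it can occur in this scheme with arbitrary symbols in the free positions. Call a window of the network *regular* if it can occur with the given secret. A window that ends inside a frame either shows the start of the session or contains the preceding $g+1$ complete frames. This has two consequences.

- A legal window determines the node's position in its frame, the type once it has been written, and the clock content.
- A regular window ending at $t-2$ determines whether $t$ is a tag or data time, and determines $\phi_t$. Indeed, in type 0 the frame number modulo $F$ follows either from the start of the session or from the key and tag of the last complete frame.

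*Step 3: Indistinguishability.* Let $P_e$ be the stationary process made only of frames of type $e$, with a time origin uniform over the period. We claim that, averaged over the secret, the laws of $n$ samples from $P_0^{\rm null}$ and $P_0^{\rm alt}$ are at total variation distance $o(1)$.

Condition on the time origin. Consider the frames that meet the sample and the $g$ frames before them. Their numbers are distinct modulo $F$, so each pad is used once. With unconditioned pads, all free symbols in their data fields are independent and uniform, whichever node is the writer. Conditioning the pads changes this law by $o(1)$.

Now condition also on the pads and data fields. Frames that share a key receive uniformly random distinct tags, independently across keys. This rule depends on neither the pads nor the hypothesis. Given the tags, the tag fields are generated identically under both hypotheses, and all other symbols are fixed by the time origin. The claim follows.

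*Step 4: Enforcing the assumptions exactly.* Let $\omega_t$ be i.i.d. *controls*. Each has three independent bits, *stop*, *type*, and *noise*, which equal one with probabilities $\eta$, $p$, and $\eta'$. Here $\eta,\eta'\in(0,1)$, and $p=0$ under the null. At time $t$, node $\mathbf Y$ reads $\omega_t$ and every other node reads $\omega_{t-1}$.

Node $i$ also receives an input $U_{i,t}\in\mathcal X$, which it outputs if its noise bit is on. Otherwise, it acts on its own window ending at $t-1$:

- If the window is not legal, it outputs $0$.
- If the window is all zero, or a frame has just ended, it begins a frame unless the stop bit is on. In that case it outputs $0$, and continues with zeros until its window is all zero.
- Inside a frame, it outputs the prescribed symbol, or $U_{i,t}$ at a free position. In the first frame of a session, $e$ is the type bit read at that step.

The inputs are fresh uniform symbols, with one exception. Suppose that the network window ending at $t-2$ is regular and makes $t$ a tag or data time, and that the writer's noise bit is off. Then the writer's input is (2).

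In this situation every other active node $j$ was at a free position at $t-1$, so $W_{j,t-1}=U_{j,t-1}$. That input was fresh, because an exception at $t-1$ would belong to the same field and have the same writer.

The pair $(W_{t-k+1}^t,\omega_t)$ is a finite Markov chain. A long run of controls with stop on and noise off leads from any state to all zeros. Its stationary law is therefore unique, also when $\eta'=0$. We take the stationary version.

*Assumption 1.* Given the past of $\mathbf W$, the only hidden variable relevant to time $t$ is $\omega_{t-1}$. So far it has affected only $Y_{t-1}$, through a rule that depends on $W_{t-k}^{t-2}$. Its conditional law is thus a function of $W_{t-k}^{t-1}$.

*Assumption 2.* Given any past, the noise bits of $\omega_{t-1}$ and $\omega_t$ are both on with positive probability. Then $W_t$ is uniform.

*Removability of an active node $i$.* Let $\mathcal G_t$ be generated by all controls, inputs, and outputs up to time $t$, except $U_{i,t}$ and $W_{i,t}$. If an exceptional input at time $t$ goes to a node other than $i$, it contains the summand $U_{i,t-1}$. This summand is uniform given $\mathcal G_{t-1}$, $\omega_t$, and the fresh inputs at time $t$.

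Hence, given $\mathcal G_{t-1}$ and $\omega_t$, the inputs $U_{j,t}$, $j\ne i$, are independent and uniform. The nodes other than $i$ thus evolve from their own windows, driven by i.i.d. controls and inputs. Given their past, the law of $\omega_{t-1}$ depends only on $Y_{t-k+1}^{t-1}$, or is its prior law if $i$ is $\mathbf Y$. They are therefore Markov of order $k$.

Under the null, $\mathbf Y$ is never a writer. Then $Y_t$ depends only on its own window and on $(\omega_t,U_{y,t})$, which is independent of $S_t$. So $I_{xy}=0$ exactly.

*Step 5: Conclusion.* Fix $k$, $n$, and the secret. By uniqueness, the stationary law is continuous at $\eta'=0$. At $\eta'=0$, the network runs independent sessions as in Steps 1 and 2. A session has type 1 with probability $p$ and a geometric number of frames with mean $1/\eta$. The gaps have bounded mean as $\eta\to0$. Thus, as $\eta'\to0$ and then $\eta\to0$, all finite-dimensional laws converge to those of $pP_1+(1-p)P_0$.

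In this limit, $C_t$ reveals the type and the position in the frame. Under the alternative, at a data time, $Y_t$ is a function of $S_t$. It is uniform given $C_t$, because of the summand $X_{t-1}$. Hence
$$I(Y_t;S_t|C_t)\ge p+(1-p)\theta-o(1).$$
Choose $p\in[0,1)$ with $p+(1-p)\theta>I$. By continuity, for large $k$ the alternative networks near the limit have weight at least $I$.

A test of level $\alpha$ declares an edge with probability at most $\alpha$ under each $P_0^{\rm null}$, since these are limits of null networks. Its worst-case detection probability is at most its average detection probability under $pP_1^{\rm alt}+(1-p)P_0^{\rm alt}$. By Step 3, this is at most
$$p+(1-p)\alpha+o(1).$$
Let $p\downarrow(I-\theta)/(1-\theta)$ and $\theta\uparrow\min\{I,\kappa/a\}$ to obtain $\Psi(\kappa/a)$.

For $\kappa=0$ or an arbitrary $n$, take $\theta=0$ and omit the tag and data fields from type 0. Then $P_0^{\rm null}=P_0^{\rm alt}$, and the same argument gives $\Psi(0)$. ∎

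For the negative statements of Corollary 1, take $I<\theta<\min\{1,\kappa/a\}$ and $p=0$. The time origins of the trajectories are independent and uniform. With probability $1-o(1)$, the frames considered in Step 3 are then distinct modulo $F$ across all trajectories, and that step applies unchanged.

## Appendix B: Proof of Lemma 1

Put
$$\sigma_t=-\log\gamma(Y_t|C_t),\qquad \imath_t=\log\frac{Q(Y_t|S_t)}{\gamma(Y_t|C_t)}\le\sigma_t .$$
Then $E\imath_t=I_{xy}$. Since $P(\sigma_t>x)\le q^{1-x}$, we have $E\sigma_t^2=O(1)$.

By Assumption 3, the variables $\sigma_t-H(\gamma(\cdot|C_t))$ are martingale differences. Hence $n^{-1}\sum_t\imath_t$ is at most $1$ plus a nonnegative term of mean $O(n^{-1/2})$. We use this bound on $\mathcal E$. Off $\mathcal E$, we split the times into three groups.

*Unmarked times.* Cut the sample into stretches of $k+1$ times, and let $t$ be the last unmarked time of a stretch. The table entries at $t-k,\dots,t-1$ sum to less than $hk$. None is truncated at $k$, so each is within $1/k$ of the corresponding $\sigma_v$. The unmarked times of the stretch thus contribute at most $hk+1+\max\sigma_v$, with the maximum over the stretch. That maximum has mean $O(\sqrt k)$.

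*Marked times with unbiased context.* If $Q(Y_t|S_t)>\sqrt\varepsilon$, then $\imath_t\le-\log(1-\sqrt\varepsilon)$. The opposite event has probability at most $q\sqrt\varepsilon$. By Cauchy–Schwarz, $\sigma_t$ times its indicator has mean $O(\varepsilon^{1/4})$.

*Marked times with biased context.* There are fewer than $\varepsilon n$ of them, so they contribute at most $(\varepsilon n\sum_t\sigma_t^2)^{1/2}$. This has mean $O(n\sqrt\varepsilon)$.

Off $\mathcal E$, therefore, $n^{-1}\sum_t\imath_t$ is at most $h$ plus nonnegative terms of mean $O(\varepsilon^{1/4})+o(1)$. Taking expectations proves the lemma. ∎

## Appendix C: Proofs of Lemmas 2 and 3

Fix a residue class modulo $k+1$, and index its times by $j=1,\dots,n'$, where $n'=n/(k+1)$. The *blocks* $(S_j,Y_j)$ are consecutive pieces of $\mathbf W$ of length $k+1$. They form a first-order Markov chain with $N$ states, which we extend to $j=0$. By Assumption 3, $V_j=(C_j,Y_j)$ is also a Markov chain.

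The mark of $j$ is a function of $(V_{j-1},C_j)$, and
$$P(j\text{ is marked},\,C_j=c\mid V_{j-1})\le\tau .\tag{3}$$
Indeed, the probability of such a continuation contains the $k$ factors $\gamma(Y_v|C_v)$ that enter the mark, and $\lambda\le-\log\gamma$.

All exceptional events below have probability $O(k^{-2})$, so a union bound covers the $k+1$ residue classes.

For an interval $R$ of $d$ blocks, let $n_R(c)$ count its marked blocks with reduced context $c$. Let $u$ be the value of the block just before $R$, and put $\rho_u(c)=E[n_R(c)|u]$. Define $\rho_u(s)$ in the same way for full contexts, so that $\rho_u(c)=\sum_{s:C(s)=c}\rho_u(s)$. Call $c$ *heavy* if $\rho_u(c)>3d\tau$.

**Lemma 4.** *We have*
$$E\sum_{c\text{ heavy}}\rho_u(c)\le3\ln N.\tag{4}$$
*If $L$ consists of the $d$ blocks just before $R$, then*
$$E\sum_{c\text{ heavy}}n_L(c)\rho_u(c)\le15\,d\tau\ln N.\tag{5}$$
*If $d\tau\le1$, then $P(\max_c\rho_u(c)>k^2)\le Me^{2-k^2}$.*

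*Proof:* Put $\beta=d\tau$. For $A\in\{L,R\}$, let $\zeta_A(c)$ be $n_A(c)$ minus the sum over $j\in A$ of the probabilities in (3). Then $\zeta_A$ is a sum of martingale differences for the chain $(V_j)$, and $0\le n_A-\zeta_A\le\beta$. From (3) and $e^x\le1+x+x^2$ for $|x|\le1$, every fixed vector $f$ with entries in $[-1,1]$ satisfies
$$E\exp\big(\langle f,\zeta_A\rangle-\beta\|f\|^2\big)\le1.\tag{6}$$
For $\beta\le1$, a unit vector $f$ gives $Ee^{n_R(c)}\le e^2$. The last claim follows from the inequalities of Jensen and Markov.

Now let $f$ depend on $u$. Summing (6) over the $N$ values of $u$ and applying Jensen's inequality gives
$$E\big[\langle f_u,\zeta_A\rangle-\beta\|f_u\|^2\big]\le\ln N.$$
Put $\delta_A=E[\zeta_A|u]$, whose entries are at least $-\beta$. Take for $f_u$ the vector $\delta_A/(2\beta)$ clipped to $[-1,1]$. With $\psi(x)=\min\{|x|,x^2/(2\beta)\}$, this yields
$$E\sum_c\psi(\delta_A(c))\le2\ln N.\tag{7}$$
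A heavy $c$ has $\delta_R(c)>2\beta$. Hence $\rho_u(c)\le\frac32\delta_R(c)=\frac32\psi(\delta_R(c))$, which proves (4).

Martingale orthogonality gives $E\langle\zeta_L,\zeta_R\rangle=0$. Moreover, $\zeta_R$ is a function of $u$ and the later blocks, so it is independent of $\zeta_L$ given $u$. Therefore $E\langle\delta_L,\delta_R\rangle=0$.

If $x,y\ge-\beta$ and $xy<0$, then $|xy|\le\beta(\psi(x)+\psi(y))$. To check this, use $|xy|\le(x^2+y^2)/2$ when the positive number is at most $2\beta$, and otherwise bound the size of the negative one by $\beta$. The positive and negative terms of $\langle\delta_L,\delta_R\rangle$ have equal expected totals, so (7) gives
$$E\sum_c|\delta_L(c)\delta_R(c)|\le8\beta\ln N.$$
Since $E[n_L(c)|u]\le\beta+|\delta_L(c)|$, the left side of (5) is at most $3\beta\ln N+12\beta\ln N$. ∎

*Proof of Lemma 2:* On $\mathcal E$, some residue class has at least $\varepsilon n'$ marked blocks with biased context. Cut each class into intervals $R_1,R_2,\dots$ of length $\ell$, a power of two in $[k^3,2k^3)$. Let $u_i$ be the block before $R_i$.

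Put $\mu_u(s)=\rho_u(s)/\ell$ if $s$ is biased and $C(s)$ is not heavy, and $\mu_u(s)=0$ otherwise. Then $\mu_u(s)\le3\tau$ and $\|\mu_u\|_1\le1$. Also, $\mu_u(s)$ is at most the probability, given $u$, that the interval has a marked visit to $s$.

By Azuma's inequality, the number of marked biased blocks is within $\tilde O(\sqrt n)$ of $\sum_i\sum_{s\text{ biased}}\rho_{u_i}(s)$. By (4) and Markov's inequality, heavy contexts contribute at most $\varepsilon n'/4$ to this sum, except with probability $O(k^{-2})$. So in the class above,
$$\sum_i\|\mu_{u_i}\|_1\ge B,\qquad B=\frac{\varepsilon n'}{2\ell}.$$

Let $\mathcal D_i$ be the set of full contexts with a marked visit before $R_i$. Put $\Lambda=\sum_i\mu_{u_i}(\mathcal D_i)$, and let $\nu_i$ be the restriction of $\mu_{u_i}$ to the complement of $\mathcal D_i$. By Azuma's inequality again, there are at least $\Lambda-\tilde O(\sqrt n)$ biased returns.

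For a fixed value $u$, the increment $\mu_u(\mathcal D_{i+1})-\mu_u(\mathcal D_i)$ lies in $[0,3\ell\tau]$ and has conditional mean at least $\langle\mu_u,\nu_i\rangle$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence
$$\exp\Big(\frac{\frac12\sum_{i'<i}\langle\mu_u,\nu_{i'}\rangle-\mu_u(\mathcal D_i)}{3\ell\tau}\Big)$$
is a supermartingale. Thus, except with probability $nNe^{-k^2}$, for all $u$ and $i$,
$$\mu_u(\mathcal D_i)\ge\frac12\sum_{i'<i}\langle\mu_u,\nu_{i'}\rangle-3\ell\tau k^2 .$$
Set $u=u_i$, use $\mu_{u_i}\ge\nu_i$, and sum over $i$. As $\|\nu_i\|^2\le3\tau$, Cauchy–Schwarz gives
$$\Lambda\ge\frac14\Big\|\sum_i\nu_i\Big\|^2-\tilde O(n\tau)\ge\frac{(B-\Lambda)_+^2}{4N}-\tilde O(n\tau).$$
Either $\Lambda\ge B/2$, or the last fraction is at least $B^2/(16N)$. Since $B\le N$, in both cases $\Lambda\ge B^2/(16N)-\tilde O(n\tau)$. The main term is of order $n^2/(k^8N)$, and both $n\tau$ and $\sqrt n$ are exponentially smaller. ∎

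*Proof of Lemma 3:* Cut the residue class into segments of $d_0$ blocks. We use two kinds of pairs $(L,R)$ of adjacent intervals.

- In a *long pair*, $R$ is a segment and $L$ contains all earlier blocks.
- In a *short pair*, $L$ and $R$ are the halves of a dyadic subinterval of a segment.

Any two indices $j<j'$ lie in $L\times R$ for exactly one pair. The long pairs form one *level*, and so do the short pairs of each length. There are $O(k)$ levels.

Let $G_{L,R}$ be the sum of $\langle\xi_{j^\circ},\xi_j\rangle-\frac12\|\Delta(S_j)\|^2$ over the returns $j\in R$ with $j^\circ\in L$. We must show that $\sum G_{L,R}\ge-\tilde O(n\tau)$.

Given the earlier blocks and $S_j$, the mean of $\xi_j$ is $\Delta(S_j)$. Hence the mean of $G_{L,R}$ given all blocks before $R$ is
$$\bar G_{L,R}=\sum_{j\in L\text{ marked},\ j^\circ=j}\rho_u(S_j)\,\Gamma_j,\qquad \Gamma_j=\langle\xi_j,\Delta(S_j)\rangle-\tfrac12\|\Delta(S_j)\|^2 .\tag{8}$$
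Within a level, the intervals $R$ are disjoint and $|G_{L,R}|\le3|R|\le3d_0$. By Azuma's inequality, $\sum(G_{L,R}-\bar G_{L,R})=\tilde O(\sqrt{nd_0})$. This is $\tilde O(n\tau)$, because $3h<1<m-\kappa$.

Put $\beta'=3|R|\tau$ for a short pair and $\beta'=k^2$ for a long pair. First consider the terms of (8) with $\rho_u(C_j)\le\beta'$. Given the earlier blocks and $S_j$, the variable $\Gamma_j$ has mean $\frac12\|\Delta(S_j)\|^2$ and lies in an interval of length $\sqrt2\,\|\Delta(S_j)\|$. By Hoeffding's lemma, the conditional mean of $e^{-x\Gamma_j}$ is at most one for $x\in[0,1]$.

If $u$ is replaced by any fixed value, these terms therefore sum to at least $-\beta'k^2$, except with probability $e^{-k^2}$. A union bound over all pairs and all $N$ values covers the actual $u$. Summed over the pairs, the loss is $\tilde O(n\tau)$.

It remains to treat the terms with $\rho_u(C_j)>\beta'$. For long pairs there are none, except with probability $nMe^{2-k^2}$, by Lemma 4. For a short pair, their absolute sum is at most $3\sum_{c\text{ heavy}}n_L(c)\rho_u(c)$. By (5), the total over all short pairs has mean $O(k^2n\tau)$. By Markov's inequality, it is $\tilde O(n\tau)$ except with probability $O(k^{-2})$. ∎

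## References

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, 1969.

[2] J. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[3] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, 2015.

[4] J. O. Santana and R. F. Ferreira, "Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory," arXiv:2609.32713.

[5] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, 2016.

[6] S. Molavipour, G. Bassi, and M. Skoglund, "Testing for directed information graphs," arXiv:2108.11074.

[7] S. Kamath and S. Verdú, "Estimation of entropy rate and Rényi entropy rate for Markov chains," *Proc. ISIT*, 2016.

[8] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, "Entropy rate estimation for Markov chains with large state space," *Proc. NeurIPS*, 2018.

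[9] E. Bensimon, A. Kontorovich, and G. Wolfer, "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428.

[10] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing conditional independence of discrete distributions," *Proc. STOC*, 2018.

[11] A. Lempel, "$m$-ary closed sequences," *J. Combin. Theory Ser. A*, vol. 10, pp. 253–258, 1971.

[12] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[13] S. Yao, "Independence is not always consistently testable," arXiv:2608.07860.

[14] O. Goldreich and D. Ron, "On testing expansion in bounded-degree graphs," ECCC TR00-020, 2000.

[15] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, 1992.

[16] G. Schamberg and T. P. Coleman, "On the bias of directed information estimators," arXiv:1902.00580.
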